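# Likelihood Ratio Weights and Smooth Densities for the Extrema of Meixner and Other Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint law of the terminal value and the coordinatewise maxima and minima of a multidimensional Lévy process. We assume nondegenerate small-time scaling of index in $[1,2]$, a centering condition at index one, and smooth dependence of the characteristics on a parameter. The Meixner process is an example. Although the path laws are typically mutually singular, we prove that this joint law is infinitely differentiable in the parameter in total variation. The bounds are uniform in the number of equally spaced monitoring dates and hold under continuous monitoring. Every bounded measurable payoff thus has an unbiased likelihood ratio representation of its gradient, with uniformly bounded variance. If coordinate scalings are also admissible parameters, the joint density is smooth wherever the extrema differ from the initial and terminal values. An example shows that smoothness in the drift fails below index one. For discretely monitored single barrier options in the Meixner model, we give an explicit unbiased estimator of uniformly bounded variance.

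*Keywords:* Barrier options; Fisher information; Greeks; Lévy process; likelihood ratio method; lookback options; Meixner process.

*2020 Mathematics Subject Classification:* 60G51, 60G70, 65C05, 91G60.

## 1 Introduction

The likelihood ratio method writes the gradient of an expectation as the expectation of the same payoff times a weight, and needs no regularity of the payoff. (See Glasserman [8].) Kawai [13] carried it out for the Meixner process and payoffs of the terminal value, by means of the explicit marginal density. Barrier and lookback payoffs present a difficulty. With $n$ monitoring dates, the usual weight is a sum of $n$ marginal scores, and its variance is of order $n$ for three of the four Meixner parameters [14]. Under continuous monitoring, changing any one of those three makes the path laws mutually singular, so there is no likelihood ratio to differentiate.

For models driven by Brownian motion, delta and gamma weights for such payoffs are constructed by Malliavin calculus in [2, 9]. For one-dimensional Lévy processes, transform methods give barrier Greeks in hyper-exponential models [12] and evaluate expectations involving one extremum [3]. Continuity of the density of the supremum is studied in [5]. The closest result is due to González Cázares, Kohatsu-Higa and Mijatović [10], who prove that a one-dimensional stable process and its supremum have a smooth joint density. These Lévy results rest on the Wiener–Hopf factorization or the convex minorant, which describe one extremum of one coordinate.

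In this paper, we show that the singularity of the path laws leaves no trace in the extrema. For a class of processes containing Meixner, normal inverse Gaussian and CGMY processes (the last with index above one), the law of the terminal value with all coordinatewise maxima and minima is smooth in the parameters of the process. Its Fisher information stays bounded as the monitoring is refined. This covers double barrier, range and multi-asset payoffs, and parameters such as the drift, the maturity and the activity index. Under a further scaling assumption we obtain a smooth joint density, as well as delta weights for barriers away from the initial state. To our knowledge, these conclusions are new even for the Meixner process.

There are two restrictions. Processes of finite variation, including the stable processes of index below one treated in [10], are not covered. Also, the general weight is the score of the extrema and has no closed form. We give an explicit unbiased estimator only for a single extremum.

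The proof locates the extrema to accuracy $h$ by an adaptive search that reads only $h^{-o(1)}$ pieces of the path. The expected output of such a search is nearly a polynomial of low degree in the parameter, and rapid polynomial approximation forces smoothness. Adaptive refinement near an extremum or a barrier appears in [4, 6]. The link between decision trees and polynomials comes from complexity theory [15]. Deducing regularity of a law from approximation follows the spirit of [1, 7].

Section 2 gives the assumptions and three preliminary estimates. The main results are stated in Section 3.1 and proved in Sections 3.2 and 3.3. Section 4 contains the explicit estimator and the counterexample.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the total variation norm of a measure or the $L^1$ norm of a function. Put $L(r):=\ln(e/r)$. The positive constants $c$ and $C$ change from line to line. They may depend on a compact set of parameters and on orders of differentiation, but never on the number of dates or on the payoff.

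Let $\Theta\subseteq\mathbb R^p$ be open. Under $\mathbb P_\theta$, let $X$ be a Lévy process in $\mathbb R^d$ with triplet $(b_\theta,A_\theta,\nu_\theta)$ relative to the truncation $\mathbb 1(|z|\le1)$. The horizon is one. A maturity $T$ is included in $\theta$ by multiplying the triplet by $T$. Let $D_n:=\{0,1/n,\dots,1\}$ and $D_\infty:=[0,1]$, and define, coordinatewise,
$$Y_n:=\Big(X_1,\ \sup_{t\in D_n}X_t,\ \inf_{t\in D_n}X_t\Big)=:(X_1,\overline X,\underline X)\in\mathbb R^{3d}.$$

**Assumption A.** We have $\nu_\theta(dz)=g(\theta,z)\lambda(dz)$ for a fixed $\sigma$-finite measure $\lambda$, and $b_\theta$, $A_\theta$, $g(\theta,z)$ are smooth in $\theta$. There is a smooth function $\gamma:\Theta\to[1,2]$ such that, locally uniformly in $\theta$, for all $r\in(0,1]$, unit vectors $v$ and multi-indices $k$,
$$\langle v,A_\theta v\rangle+\int_{|z|\le r}\langle v,z\rangle^2\nu_\theta(dz)\ge c\,r^{2-\gamma},\tag{2.1}$$
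$$|\partial_\theta^kA_\theta|+\int(|z|^2\wedge r^2)|\partial_\theta^kg|\,d\lambda+r\Big|\partial_\theta^kb_\theta-\int_{r<|z|\le1}z\,\partial^k_\theta g\,d\lambda\Big|\le C\,r^{2-\gamma}L(r)^{|k|}.\tag{2.2}$$

**Assumption B.** Assumption A holds for the larger family $\operatorname{diag}(\sigma)X$ with parameter $(\theta,\sigma)\in\Theta\times(0,\infty)^d$.

Assumption A is in force until the end of Section 3. It requires no regularity of $\nu_\theta$ in $z$, and allows atoms.

The Meixner process with parameter $(\alpha,\beta,\delta,\mu)$ has no Gaussian part, mean $\mu+\alpha\delta\tan(\beta/2)$ at time one, and Lévy density
$$g(\theta,z)=\delta\,\frac{e^{\beta z/\alpha}}{z\sinh(\pi z/\alpha)}.$$
The function $z^2g$ is positive, smooth across $z=0$, and decays exponentially with all its parameter derivatives. Hence $\partial_\theta^kg=c_k(\theta)z^{-2}+O(|z|^{-1})$ near the origin. Since the leading term is even, Assumption A holds with $\gamma=1$. The family is closed under scaling, so Assumption B holds too. The same check gives both assumptions for:

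- normal inverse Gaussian processes and vectors of independent Meixner processes ($\gamma=1$);
- one-dimensional CGMY and stable processes of index $\gamma\in(1,2)$;
- Brownian motions in $\mathbb R^d$ with drift and positive definite covariance ($\gamma=2$).

We need a smooth notion of a large jump. Fix a smooth, radially nondecreasing function $\chi$ that vanishes on $\{|z|\le1\}$ and equals one on $\{|z|\ge2\}$. Attach an independent uniform mark $U\in(0,1)$ to each jump $z$, and call the jump *$r$-large* if $U<\chi(z/r)$. No jump is $\infty$-large.

**Lemma 2.1.** *Let $t\in(0,1]$ and $t^{1/\gamma}/2\le r\le\infty$. The measure $\mathbb P_\theta(X_t\in dx,\ \text{no $r$-large jump in }(0,t])$ has a smooth density $p=p_{\theta,t,r}$, and*
$$\|t^{|a|}\partial_x^a\partial_\theta^kp\|\le CL(t)^{|k|}.\tag{2.3}$$
*Under Assumption B, moreover,*
$$\int\prod_i(|x_i|+t)^{a_i}\,|\partial_x^a\partial_\theta^kp|\,dx\le CL(t)^{|a|+|k|}.\tag{2.4}$$

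*Proof.* Put $\rho:=t^{1/\gamma}/4$ and hold it fixed when differentiating. The measure is the convolution of two factors. The first is the law at time $t$ of the process with the jumps exceeding $\rho$ removed. The second is
$$e^{-t\nu_\theta(|z|>\rho)}\exp_*\big(t\,\mathbb 1(|z|>\rho)(1-\chi(z/r))\,\nu_\theta(dz)\big),$$
where $\exp_*$ is the convolution exponential. By (2.2), the $k$-th derivative of $t\mathbb 1(|z|>\rho)\nu_\theta$ has norm at most $CL(t)^{|k|}$. The same bound follows for the second factor.

Rescale the first factor by $1/\rho$ and write its Fourier transform as $e^{-\psi}$. By (2.1), $\operatorname{Re}\psi(\xi)\ge c|\xi|^\gamma$ for $|\xi|\ge1$. By (2.2), $|\partial_\xi^a\partial_\theta^k\psi|\le C(1+|\xi|^2)L(t)^{|k|}$. Every Schwartz seminorm of the $k$-th parameter derivative of the rescaled density is therefore at most $CL(t)^{|k|}$. Since $t\le4\rho$, this proves (2.3).

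Under Assumption B, apply this argument to the image of $p$ under $\operatorname{diag}(\sigma)$, for $\sigma$ near $(1,\dots,1)$. The cutoff becomes $\chi(\operatorname{diag}(\sigma)^{-1}z/r)$, whose $\sigma$-derivatives are bounded. Differentiating in $\ln\sigma_i$, we bound the norm of
$$\prod_i(t\partial_i)^{a_i'}(x_i\partial_i)^{a_i''}\partial_\theta^kp$$
by $CL(t)^{|a''|+|k|}$. In one variable, $x^j\partial^{j+l}$ equals $\partial^l$ composed with a polynomial of degree $j$ in $x\partial$. This gives (2.4). $\square$

**Lemma 2.2.** *Let $Z$ be a coordinate of $X$ or of $-X$. For $t,r\in(0,1]$ and $n\in\mathbb N$,*
$$\mathbb P_\theta\Big(\sup_{s\le t}|X_s|>r\Big)\le Ctr^{-\gamma},\tag{2.5}$$
$$\mathbb P_\theta\big(|X_s|\wedge|X_t-X_s|>2r\text{ for some }s\le t\big)\le Ct^2r^{-4},\tag{2.6}$$
$$\mathbb P_\theta(Z_t>4t^{1/\gamma})\ge c,\tag{2.7}$$
$$\mathbb P_\theta\big(Z_s\le r\text{ for all }s\in D_n\cap[0,1/4]\big)\le C(r+1/n)^c.\tag{2.8}$$

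*Proof.* For (2.5), remove the jumps exceeding $r$ and use (2.2) and Doob's inequality. On the event in (2.6), the process leaves the ball of radius $2r$ and afterwards moves by more than $r$. The strong Markov property and (2.5) give the bound.

Suppose the probability in (2.7) tends to zero along a convergent sequence of pairs $(t,\theta)$. The variables $t^{-1/\gamma}Z_t$ are tight, by (2.5) if $t\to0$ and by continuity of the triplet otherwise. A limit law is infinitely divisible, and by (2.1) its exponent has real part at least $c|\xi|$ for $|\xi|\ge1$. An infinitely divisible law bounded above has finite variation [16, Theorem 24.7], so that real part would be $o(|\xi|)$. The limit law thus charges $(4,\infty)$, a contradiction.

For (2.8), put $x_0:=r+n^{-1/2}$, which we may assume is at most $1/8$. While $x_l\le1/8$, let $t_l\in[x_l^\gamma,2x_l^\gamma]$ be $x_l^\gamma$ rounded up to a multiple of $1/n$. Let $\xi_l$ be the increment of $Z$ over the next period of length $t_l$, and put $x_{l+1}:=1\wedge(2x_l+|\xi_l|)$. Freeze the sequence once it exceeds $1/8$.

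Before trial $l$, the position is at least $r-x_l$. By (2.7), each trial therefore ends above $r$ with conditional probability at least $c$. By (2.5), the conditional mean of $(x_{l+1}/x_l)^{1/2}$ is at most $C$. If $x_N\le1/8$, the first $N$ trials take time at most $2x_N\le1/4$. The probability in (2.8) is thus at most $(1-c)^N+C^N(8x_0)^{1/2}$. Take $N$ to be the integer part of a small multiple of $\ln(1/x_0)$. $\square$

The next lemma gives the law of $Y_n$ a small amount of regularity.

**Lemma 2.3.** *For $n\in\mathbb N$ and $y\in\mathbb R^{3d}$, we have $\|\mathcal L(Y_n+y)-\mathcal L(Y_n)\|\le C(|y|+1/n)^c$.*

*Proof.* We may assume that $\eta:=|y|+1/n$ is small. Put $\ell:=\lceil\eta^{-1/(2d+3)}\rceil$, so that $n\ge\ell^2$. Divide $[0,1]$ at points of $D_n$ into $\ell^2$ intervals with lengths in $[\ell^{-2}/2,2\ell^{-2}]$, and call every $\ell$-th interval a window. The $2d$ extremal times are almost surely unique. By averaging over the $\ell$ possible offsets, we choose the windows so that, with probability at least $1-2d/\ell$, no extremal time is interior to a window.

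Delete the dates interior to windows, and let $Y'$ be the resulting version of $Y_n$. The remaining dates form groups $0,\dots,\ell$, each spanning time at most $2/\ell$. Condition on the increments outside the windows. The vector $\xi\in\mathbb R^{d\ell}$ of window increments has a density $q$ whose first partial derivatives have norm at most $C\ell^2$, by (2.3). Each value of $X$ in group $j$ is $\xi_1+\dots+\xi_j$ plus a known vector.

Let $\pi$ assign a group to each of the $2d$ extrema. Up to a null set, the $\xi$ that realize $\pi$ form a convex polyhedron $E_\pi$, on which $Y'$ agrees with an affine map $T_\pi$. Call $\pi$ *proper* if, in each coordinate, the maximum and the minimum lie in different groups, neither of which is $0$ or $\ell$. For proper $\pi$, prescribing three distinct partial sums in each coordinate gives a vector $e$ with $\ell^1$ norm at most $C|y|$ such that $T_\pi(\xi+e)=T_\pi(\xi)+y$. On each line, the variation of $q\mathbb 1_{E_\pi}$ is at most twice that of $q$, by convexity. Hence
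$$\|(q\mathbb 1_{E_\pi})(\cdot-e)-q\mathbb 1_{E_\pi}\|\le C\ell^2|y|.$$
The proper assignments thus contribute at most $C\ell^{2d+2}|y|\le C/\ell$.

It remains to bound the probability of an improper assignment. Put $\varepsilon:=\ell^{-1/5}$. If an extremal time lies in group $0$, then either $|X|$ exceeds $\varepsilon$ before time $2/\ell$, or that extremum has modulus at most $\varepsilon$. By (2.5) and (2.8), this has probability at most $C\ell^{-c}$. Time reversal treats group $\ell$.

Suppose that one group contains both extrema of a coordinate. Let $c_0\le1$ be the exponent in (2.8), and put $\rho:=\varepsilon^{c_0/3}>4\varepsilon$. By (2.6) and (2.8), outside an event of probability $C\ell^{-c}$, the range of this coordinate exceeds $\rho$, and every value in every group is within $2\varepsilon$ of an endpoint value of that group. The group in question then has oscillation above $\rho$, and each of its endpoint values is within $2\varepsilon$ of an extremum.

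Consequently the walk after the group, and the reversed walk before it, each stay below $2\varepsilon$ or above $-2\varepsilon$. One of them has duration at least $1/4$. For a group of duration $t$, independence bounds the probability by $Ct\rho^{-2}\varepsilon^{c_0}$. The sum over groups is at most $C\varepsilon^{c_0/3}$. $\square$

## 3 Main Results

### 3.1 Weights and Densities

**Theorem 3.1.** *Suppose Assumption A holds. Fix a compact set $K\subset\Theta$ and $\varepsilon>0$. Let $n\in\mathbb N\cup\{\infty\}$, and let $\Phi$ be measurable with $\sup_{\theta\in\Theta}\mathbb E_\theta|\Phi(Y_n)|^{1+\varepsilon}\le1$.*

*(i) The map $\theta\mapsto\mathbb E_\theta[\Phi(Y_n)]$ is infinitely differentiable, and for each $k$,*
$$\sup_{\theta\in K}\big|\partial_\theta^k\,\mathbb E_\theta[\Phi(Y_n)]\big|\le C.$$

*(ii) There are functions $w_{n,\theta}:\mathbb R^{3d}\to\mathbb R^p$, not depending on $\Phi$, such that*
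$$\nabla_\theta\mathbb E_\theta[\Phi(Y_n)]=\mathbb E_\theta[\Phi(Y_n)\,w_{n,\theta}(Y_n)].\tag{3.1}$$
*If $\sup_{\theta\in\Theta}\mathbb E_\theta|\Phi(Y_n)|^{2+\varepsilon}\le1$, then $\sup_{\theta\in K}\mathbb E_\theta|\Phi(Y_n)w_{n,\theta}(Y_n)|^2\le C$.*

*The constants depend on neither $n$ nor $\Phi$.*

Taking $\Phi=1$ bounds the Fisher information of $Y_n$ uniformly in $n$. A change of the initial state moves the boundary of the support, so it needs a separate statement.

**Theorem 3.2.** *Suppose Assumption B holds, and let $n\in\mathbb N\cup\{\infty\}$.*

*(i) On the open set*
$$O:=\{(x,\overline x,\underline x):\ \underline x_i<0\wedge x_i,\ \ \overline x_i>0\vee x_i\ \text{ for all }i\},$$
*the law of $Y_n$ has a density that is infinitely differentiable in $(\theta,y)\in\Theta\times O$. Its derivatives are locally bounded, uniformly in $n$.*

*(ii) Fix $h^-<h^+$ in $\mathbb R^d$, coordinatewise. Theorem 3.1 holds for the vector*
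$$\big(x+X_1,\ (x+\overline X)\vee h^+,\ (x+\underline X)\wedge h^-\big)$$
*with parameter $(\theta,x)$, where $h^-<x<h^+$.*

Part (ii) covers delta and gamma of barrier options whose barriers differ from the initial state. Some regularity in $z$ is to be expected in (i), since singularities of the Lévy density can pass to the law of the supremum [11].

**Corollary 3.3.** *Suppose Assumption A holds and $|\Phi|\le1$. For each $k$ and $\varepsilon>0$, a finite difference estimator of $\partial_\theta^k\mathbb E_\theta[\Phi(Y_n)]$, based on $N$ samples of $Y_n$ at nearby parameters, has root mean square error at most $CN^{-1/2+\varepsilon}$, uniformly in $n$ and $\Phi$.*

*Proof.* A difference formula of order $j$ with step $h$ has bias $O(h^j)$ by Theorem 3.1, and variance $O(h^{-2|k|}/N)$. Take $h=N^{-1/(2j+2|k|)}$ with $j$ large. $\square$

### 3.2 An Adaptive Search for the Extrema

In this subsection $n$ is finite. To treat both theorems at once, we deform the path. For a small vector $u$, let
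$$\widetilde X^i_s:=G^i_u(s,X^i_s),\qquad G_u^i(s,y):=y+\sum_lu_l\,\varphi^i_l(s,y),$$
where the $\varphi_l^i$ are smooth on $[0,1]\times\mathbb R$, are bounded with all derivatives, and vanish at $(0,0)$. We restrict $u$ so that $1/2\le\partial_yG^i_u\le2$ and $|\partial_sG^i_u|\le1$. Then $\widetilde X$ is a Markov process starting at zero. Let $\widetilde Y$ be $Y_n$ computed from $\widetilde X$, and write $\zeta:=(\theta,u)$.

Fix a linear map $\Lambda$ and $\varepsilon_0>0$. We call $\Phi$ *compatible* if, for every path,
$$\Phi(\widetilde Y+y)=\Phi(Y_n+\Lambda u+y),\qquad|u|,|y|<\varepsilon_0.\tag{3.2}$$
Assumption B is imposed whenever $u$ is present. When $u$ is absent, $\widetilde X=X$ and every $\Phi$ is compatible.

**Proposition 3.4.** *Let $\Phi$ be measurable and compatible, with $|\Phi|\le1$. Then $F(\zeta):=\mathbb E_\theta[\Phi(\widetilde Y)]$ is smooth, and its derivatives are locally bounded uniformly in $n$ and $\Phi$.*

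We prepare the proof with three lemmas. Fix a depth $m\in\mathbb N$, and let $B$ be an integer, sufficiently large in terms of $m$. From now on $C$ may depend on $m$, but $c$ may not. Fix $\zeta_0=(\theta_0,u_0)$ in a compact set, and let $\zeta$ range over the cube $Q$ with center $\zeta_0$ and half-side $1/B$.

Let $J$ be the least $j\ge1$ such that $j=m$ or $B^j\ge n$. For $0\le j\le J$, the *points of level $j$* are $\lfloor nlB^{-j}\rfloor/n$ for $0\le l\le B^j$. They cut $(0,1]$ into nonempty half-open *cells of level $j$*. These partitions are nested, and a cell has at most $B$ children. A cell of level $j$ has length in $[B^{-j}/2,B^{1-j}]$. The length is at most $2B^{-j}$ if $j<J$ or $B^j<n$.

Put $r_j:=B^{(1-j)/\gamma(\theta_0)}$. Since $\gamma$ is smooth,
$$r_j^{\gamma(\theta)}=(1+o(1))B^{1-j}\quad\text{uniformly on }Q.\tag{3.3}$$
The *data* of a cell of level $j$ are the value of $\widetilde X$ at its right endpoint and, for each $i\le j$, the indicator that the cell contains an $r_i$-large jump. The data of the children determine those of the parent. Given the past, the data of a cell $I$ have a law $K_\zeta^I(x,\cdot)$ that depends only on the value $x$ of $\widetilde X$ at the left endpoint.

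**Lemma 3.5.** *On $Q$, we have $\sup_x\|\partial_\zeta^kK_\zeta^I(x,\cdot)\|\le C(\ln B)^{|k|}$.*

*Proof.* Let $I=(s,s+t]$. The indicators are monotone in $i$. On the event that they take given values, the increment of $X$ therefore has a density $q$ which is one density from Lemma 2.1 or a difference of two. That lemma applies by (3.3), and (2.3) settles the case without $u$.

In general, the right endpoint value is the image of the increment $\xi$ under
$$\Gamma_u(\xi):=G_u\big(s+t,\,G_u^{-1}(s,x)+\xi\big).$$
For a smooth test function $f$, integration by parts gives
$$\partial_{u_l}\int f(\Gamma_u)\,q\,d\xi=\int f(\Gamma_u)\big(\partial_{u_l}q-\operatorname{div}(vq)\big)d\xi,\qquad v:=(\partial_\xi\Gamma_u)^{-1}\partial_{u_l}\Gamma_u,$$
also when $q$ depends on $u$. The component $v_i$ depends on $\xi$ only through $\xi_i$. It is bounded with all derivatives, uniformly in $x$, and vanishes when $t=\xi_i=0$. Thus $v_i$ and its $u$-derivatives are $O(\omega_i)$, where $\omega_i:=1\wedge(|\xi_i|+t)$.

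Define
$$N_j(q):=\sum_{|a|+|k|\le j}\int\prod_i\omega_i^{a_i}\,|\partial_\xi^a\partial_\zeta^kq|\,d\xi.$$
By the Leibniz rule, $N_j(\operatorname{div}(vq))\le CN_{j+1}(q)$. Iterating the identity above, we bound the $k$-th derivative by $CN_{|k|}(q)$, and (2.4) completes the proof. $\square$

The following search depends on $\zeta_0$ but not on $\zeta$.

**Algorithm 1.**

*Step 1.* Open the cell of level zero, record $\widetilde X_0=0$, and set $j=1$.

*Step 2.* Read the data of every cell of level $j$ whose parent is open. If $j=J$, go to Step 4.

*Step 3.* Open each cell just read that contains an $r_j$-large jump, or whose right endpoint value is, in some coordinate, within $Br_j$ of the largest or smallest value recorded so far. Increase $j$ by one and go to Step 2.

*Step 4.* Return the partition $\mathcal P$ formed by the cells read but not opened. Return also the vector $\widehat Y$ formed by $\widetilde X_1$ and the extrema of the recorded values.

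**Lemma 3.6.** *With probability at least $1-CB^{-m}$, uniformly on $Q$, the partition $\mathcal P$ has at most $B^6$ cells, and the extrema in $\widehat Y$ are those of $\widetilde X$ over all points of level $J$.*

*Proof.* We first show that the following hold for all $j\le J$, outside an event whose probability decays faster than any power of $B$.

(a) On each cell of level $j$ without $r_j$-large jumps, each coordinate of $\widetilde X$ oscillates by at most $Br_j$.

(b) Each cell of level $j-1$ contains at most $\ln B$ jumps that are $r_j$-large.

(c) In each coordinate, at most $CB^4$ points of level $j$ have values within $Br_j$ of the maximum or minimum over that level.

Remove the $r_j$-large jumps from $X$. The remaining jumps are bounded by $2r_j$. Over a cell of level $j$, the mean and standard deviation of the remaining process are $O(r_j)$, by (2.2) and (3.3). The exponential maximal inequality then bounds the failure probability of (a) on one cell by $Ce^{-cB}$. The count in (b) is Poisson with bounded mean. Union bounds over the cells give (a) and (b).

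For (c), consider the maximum of a coordinate $Z$ of $\widetilde X$. The minimum is treated in the same way. By (2.7), the bounds on $G_u$ and $t\le t^{1/\gamma}$, the process $Z$ rises by at least $t^{1/\gamma}$ over a period of length $t$ with conditional probability at least $c$. Put
$$\Delta:=(3Br_j)^{\gamma(\theta)}\le CB^{3-j}.$$
Fix a point $\tau_0$ of level $j$. Let $\tau_l'$ be the first point of level $j$ at or after $\tau_l+\Delta$. Let $\tau_{l+1}$ be the first such point at which $Z\ge Z_{\tau_0}-Br_j$.

Suppose $\tau_0$ is the first point within $Br_j$ of the maximum. Then $Z_{\tau_l'}-Z_{\tau_l}\le2Br_j$ whenever $\tau'_l$ exists. The probability that this happens and $\tau_B$ exists is at most $(1-c)^B$. If $\tau_B$ does not exist, all points near the maximum lie in $B$ intervals of length $\Delta$. Their number is then at most $B(1+2\Delta B^j)\le CB^4$. A union bound over $\tau_0$ gives (c).

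Now assume (a)–(c). By (a), a cell left unopened in Step 3 contains no value outside the range already recorded. Hence, after level $j$ is read, the recorded extrema are those over all points of level $j$. By (b) and (c), the number $n_j$ of open cells of level $j$ satisfies $n_j\le n_{j-1}\ln B+CB^4$. At most $CB^5(\ln B)^m\le B^6$ cells are read. $\square$

**Lemma 3.7.** *Let $\Psi$ be measurable with $|\Psi|\le1$. On $Q$, the function*
$$H(\zeta):=\mathbb E_\theta\big[\Psi(\widehat Y)\,\mathbb 1(|\mathcal P|\le B^6)\big]$$
*is within $4B^{-m}$ of a polynomial of degree at most $B^7$.*

*Proof.* Let $P$ be a partition of $(0,1]$ into cells. The data of its cells determine the data of all their ancestors. They therefore determine whether the search returns $P$, an event we call $E_P$, and on that event they determine $\widehat Y$. Thus
$$H(\zeta)=\sum_{|P|\le B^6}\int_{E_P}\Psi(\widehat Y)\bigotimes_{I\in P}K_\zeta^I,\tag{3.4}$$
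where the kernels are composed in time order, starting from zero. Neither $E_P$ nor the integrand depends on $\zeta$.

Replace each $K^I_\zeta$ by its Taylor polynomial of degree $2m$ at $\zeta_0$, written $K_\zeta^I+R_\zeta^I$. This turns (3.4) into a polynomial of degree at most $2mB^6\le B^7$. By Lemma 3.5, $\|R_\zeta^I(x,\cdot)\|\le B^{-2m}$. Hence $|R^I_\zeta|\le B^{-2m}M^I_\zeta$ for some probability kernel $M^I_\zeta$. Expanding the products, we bound the error by
$$\sum_{S\ne\emptyset}B^{-2m|S|}\sum_{P\supseteq S}\Big(\bigotimes_{I\in S}M^I_\zeta\bigotimes_{I\in P\setminus S}K_\zeta^I\Big)(E_P),$$
where $S$ ranges over families of disjoint cells and the kernels are again composed in time order.

For fixed $S$, consider the process that evolves like $\widetilde X$ outside the cells of $S$, and on each $I\in S$ draws its data from $M_\zeta^I$. Each term of the inner sum is the probability of $E_P$ under this one process. These events are disjoint, because the search is deterministic. The inner sum is thus at most one. There are at most $2B^m$ cells, so the error is at most $(1+B^{-2m})^{2B^m}-1\le4B^{-m}$. $\square$

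*Proof of Proposition 3.4.* We claim that on $Q$,
$$F\text{ is within }CB^{-cm}\text{ of a polynomial of degree at most }B^7.\tag{3.5}$$
If $n\le B^m$, the points of level $J$ are all of $D_n$. The claim then follows from Lemmas 3.6 and 3.7 with $\Psi=\Phi$.

Otherwise, put $h:=B^{-m}>1/n$. Apply (2.6) with $r=h^{1/5}$ to the cells of level $m$. Together with Lemma 3.6, this gives $|\widehat Y-\widetilde Y|\le Ch^{1/5}$ with probability at least $1-Ch^{1/5}$. Let $\Psi$ be the convolution of $\Phi$ with a smooth probability kernel of radius $h^{1/10}$, so that $\Psi$ has Lipschitz constant $Ch^{-1/10}$. Then
$$|H(\zeta)-\mathbb E_\theta[\Psi(\widetilde Y)]|\le Ch^{1/10}.$$
By (3.2) and Lemma 2.3, $|\mathbb E_\theta[\Psi(\widetilde Y)]-F(\zeta)|\le Ch^c$. Lemma 3.7 now gives (3.5), with $c$ independent of $m$.

The polynomial in (3.5) is bounded by $2$ on $Q$. By Markov's inequality for polynomials, its derivatives of order $j$ are bounded there by $2B^{15j}$. Take centers $\zeta_0$ on a lattice of spacing $1/B$, and join the polynomials by a smooth partition of unity at that scale. On a fixed closed cube of parameters, we obtain smooth functions $F_B$ with
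$$\|F_B-F\|_\infty\le CB^{-cm},\qquad\|F_B\|_{C^j}\le CB^{15j}\quad\text{for all }j.$$
The interpolation inequality
$$\|f\|_{C^j}\le C\|f\|_\infty^{1-j/l}\|f\|_{C^l}^{j/l},\qquad j\le l,\tag{3.6}$$
with $l=2j$ gives $\|F_{2B}-F_B\|_{C^j}\le CB^{15j-cm/2}$. Choose $m>30j/c$ and sum along a dyadic sequence of $B$. It follows that $F\in C^j$, with a bound independent of $n$ and $\Phi$. $\square$

### 3.3 Proofs of the Theorems

*Proof of Theorem 3.1.* For bounded $\Phi$ and finite $n$, part (i) is Proposition 3.4 without $u$. Since $Y_n\to Y_\infty$ almost surely, the bounds pass to $n=\infty$ for continuous $\Phi$ vanishing at infinity. By the Riesz theorem, the derivatives are then given by finite signed measures. By Taylor's formula, they are derivatives in total variation. Thus (i) holds for all bounded measurable $\Phi$ and all $n\le\infty$.

For general $\Phi$ and $j\ge1$, let $\Phi_j:=\Phi\,\mathbb 1(2^{j-1}<|\Phi|\le2^j)$. The function $\theta\mapsto\mathbb E_\theta[\Phi_j(Y_n)]$ is $O(2^{-\varepsilon j})$, and each of its local $C^l$ norms is $O(2^j)$. By (3.6) with $l$ large, its derivatives of any fixed order are summable in $j$. This proves (i).

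For (ii), we use Glaeser's inequality. If $f\ge0$ is twice continuously differentiable on $[-\rho,\rho]$, then
$$f'(0)^2\le2f(0)M,\qquad M:=\sup|f''|+2f(0)/\rho^2.$$
This is clear if $f(0)=0$, and otherwise follows from Taylor's formula at $\pm\sqrt{2f(0)/M}$.

Fix a coordinate vector $e$ and a finite measurable partition of $\mathbb R^{3d}$. For each set $E$ of the partition, put $f_E(s):=\mathbb P_{\theta+se}(Y_n\in E)$. By (i), applied to payoffs with values $\pm1$,
$$\sum_E\sup|f_E''|\le\sum_E|f_E''(0)|+\int_{-\rho}^\rho\sum_E|f_E'''(s)|\,ds\le C.$$
Hence $\sum_Ef_E'(0)^2/f_E(0)\le C$, with $0/0:=0$. By the Cauchy–Schwarz inequality, every simple function $\Psi$ satisfies
$$|\partial_e\mathbb E_\theta[\Psi(Y_n)]|^2\le C\,\mathbb E_\theta[\Psi(Y_n)^2].$$
The derivative of the law therefore has a square integrable density with respect to the law. This defines $w_{n,\theta}$ and proves (3.1) for bounded $\Phi$.

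Apply the summability above to the payoffs $|\Phi_j|\operatorname{sgn}\langle e,w_{n,\theta}\rangle$, with $\theta$ frozen in the sign. This shows that $\Phi w_{n,\theta}$ is integrable, and (3.1) follows in general. Finally, under the moment condition of order $2+\varepsilon$, repeat the argument with $f_E(s):=\mathbb E_{\theta+se}[(\Phi^2\mathbb 1_E)(Y_n)]$. It bounds $\mathbb E_\theta[\Phi(Y_n)^2\langle e,w_{n,\theta}(Y_n)\rangle^2]$, as required. $\square$

*Proof of Theorem 3.2.* (i) Fix $y^*=(x,\overline x,\underline x)\in O$. For each $i$, choose smooth bump functions $\varphi_i^0,\varphi_i^+,\varphi_i^-$ with disjoint supports, equal to one near $x_i,\overline x_i,\underline x_i$ respectively, and with $\varphi_i^\pm(0)=0$. For $u=(u^0,u^+,u^-)\in\mathbb R^{3d}$, set
$$G_u^i(s,y):=y+u_i^0\,s\,\varphi_i^0(y)+u_i^+\varphi_i^+(y)+u_i^-\varphi_i^-(y).$$
As $G^i_u$ is increasing in $y$, we have $\widetilde Y=Y_n+u$ when $Y_n$ is near $y^*$. We always have $|\widetilde Y-Y_n|\le C|u|$. Every $\Phi$ supported in a small neighborhood of $y^*$ is thus compatible, with $\Lambda$ the identity.

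Proposition 3.4 bounds all derivatives of $\mathbb E_\theta[\Phi(Y_n+u)]$ in $(\theta,u)$ by $C\|\Phi\|_\infty$. For continuous $\Phi$, the bounds pass to $n=\infty$. Near $y^*$, all distributional derivatives of the law in $(\theta,y)$ are therefore measures of locally bounded mass, uniformly in $n$. The Sobolev embedding theorem gives the claim.

(ii) Fix $x$ and $\varepsilon>0$ with $h_i^-+4\varepsilon<x_i<h_i^+-4\varepsilon$ for all $i$. Take a smooth $\varphi$ with values in $[0,1]$, support in $(-\varepsilon,\varepsilon)$ and $\varphi(0)=1$. For $u\in\mathbb R^d$, set
$$G_u^i(s,y):=y+u_i\big(1-(1-s)\varphi(y)\big).$$
This deformation adds $u_i$ to the terminal value and to each extremum of modulus at least $\varepsilon$. A smaller extremum is censored by $h^\pm$, both before and after the deformation and a small translation. Every function of the censored vector is therefore compatible, with $\Lambda u=(u,u,u)$. Proposition 3.4 gives the bounds for bounded payoffs and finite $n$. The rest of the proof of Theorem 3.1 applies unchanged. $\square$

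## 4 Illustrations

We first give an explicit estimator for the Meixner process, which uses only the marginal scores of [13]. Let $s_t$ be the score of $X_t$ with respect to one of $\alpha,\beta,\delta,\mu$. It is obtained from [13, (3.6)] and the chain rule, since $X_t$ has the Meixner law with parameter $(\alpha,\beta,t\delta,t\mu)$.

Fix $n\in\mathbb N$, and put $V_k:=(X_{k/n},\max_{j\le k}X_{j/n})$ and $\eta(x):=(x,x^+)$. Independently of $X$, draw $\kappa\in\{1,\dots,n\}$ with probabilities $\pi_k$ proportional to $1/(k\ln^2(2n/k))$, and then draw $\xi$ from $\mathcal L(X_{\kappa/n})$. Define
$$\Xi:=\frac{\Phi(V_{n-\kappa}+\eta(\xi))-\Phi(V_{n-\kappa})}{\kappa\,\pi_\kappa}\;s_{\kappa/n}(\xi).$$

**Proposition 4.1.** *Let $\Phi(x,y)=f(x,y)\mathbb 1(x\in I_1,\,y\in I_2)$, where $f$ is bounded and Lipschitz and $I_1,I_2$ are intervals. Then $\Xi$ is unbiased for the corresponding derivative of $\mathbb E_\theta[\Phi(V_n)]$, and its variance is bounded uniformly in $n$.*

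*Proof.* In this proof constants may depend on $f$. Spitzer's identity [17] states that
$$\sum_{k\ge0}z^k\mathcal L(V_k)=\exp_*\Big(\sum_{k\ge1}\frac{z^k}{k}\,\mathcal L(\eta(X_{k/n}))\Big).$$
Differentiating the coefficient of $z^n$ in the parameter gives
$$\partial\mathcal L(V_n)=\sum_{k=1}^n\frac1k\,\partial\mathcal L(\eta(X_{k/n}))*\mathcal L(V_{n-k}).$$
Since scores have mean zero, $\Xi$ is unbiased.

In each series of [13, (3.6)], separate the term of index zero and compare the rest with an integral. This gives $|s_t(x)|\le C(1+|x|)$ for $t\le1$. For $\delta$ and $\mu$, the term of order $1/t$ is cancelled by the factor $t$ from the chain rule. The scores thus have bounded fourth moments.

Condition on $\kappa=k$ and put $t:=k/n$. By (2.5), outside an event of probability $Ct^{1/3}$, both $|\xi|$ and the oscillation of $X$ over the last $k$ steps are at most $t^{1/3}$. The difference of payoffs is then $O(t^{1/3})$, unless a coordinate of $V_n$ is within $2t^{1/3}$ of an endpoint of $I_1$ or $I_2$.

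Compare an interval of length $\rho\ge1/n$ with $j$ disjoint translates. Lemma 2.3 shows that a coordinate of $V_n$ lies in it with probability at most $1/j+C(j\rho)^c$. With $j=\lceil\rho^{-1/2}\rceil$, we find that the difference of payoffs has fourth moment at most $Ct^c$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\theta[\Xi^2]\le C\sum_{k=1}^n\frac1k\Big(\frac kn\Big)^c\ln^2\frac{2n}k\le C.\qquad\square$$

Finally, we show that the Meixner process lies on the boundary of the range of indices for which smoothness in the drift holds.

**Proposition 4.2.** *Let $0<\gamma<1$, and let $Z$ be the symmetric pure jump Lévy process with Lévy density $|z|^{-1-\gamma}\mathbb 1(|z|\le1)$. Then $F(\mu):=\mathbb E[\sup_{t\le1}(Z_t+\mu t)]$ is not infinitely differentiable in any neighborhood of zero.*

*Proof.* The exponent $\psi$ of $Z$ is real and comparable to $v^\gamma$ for $v\ge1$. Spitzer's identity and a passage to the limit give $F(\mu)=\int_0^1\mathbb E[(Z_t+\mu t)^+]\,dt/t$. By Fourier inversion,
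$$F'(\mu)=\int_0^1\mathbb P(Z_t+\mu t>0)\,dt=\frac12+\frac1\pi\int_0^\infty\!\int_0^1\frac{\sin(\mu tv)}v\,e^{-t\psi(v)}\,dt\,dv.$$
Discarding $v\le1$, and extending the inner integral to $(0,\infty)$, changes this by a smooth function of $\mu$. If $F$ were smooth near zero, the even function
$$h(\mu):=\int_1^\infty\frac{dv}{\psi(v)^2+\mu^2v^2},\qquad\mu\ne0,$$
would therefore extend smoothly to zero.

Put $a_j:=\int_1^\infty v^{2j}\psi^{-2j-2}\,dv$. If $a_0,\dots,a_{j-1}$ are finite, then
$$h(\mu)=\sum_{l<j}a_l(-\mu^2)^l+(-\mu^2)^j\int_1^\infty\frac{v^{2j}\psi^{-2j}}{\psi^2+\mu^2v^2}\,dv.$$
For $j\ge1$ the remainder is $o(\mu^{2j-2})$ by dominated convergence. Being smooth and even, it is then $O(\mu^{2j})$, and this also holds for $j=0$. Monotone convergence gives $a_j<\infty$. By induction every $a_j$ is finite, which is impossible because $\gamma<1$. $\square$

In this example every marginal has a smooth, rapidly decreasing density, and the supremum has moments of all orders. The failure is caused by the drift dominating the jumps at small times, which the last term of (2.2) excludes.
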